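# WHEN DOES THE SELLER OF AN ASSET GAMBLE? AN EXACT CRITERION FOR GENERAL UTILITY

Claude

*Autonomous unpublished manuscript*

An agent chooses when to sell an indivisible asset and may meanwhile take fair gambles uncorrelated with its price. For power utility with risk aversion $R$, Henderson and Hobson showed that gambles become valuable when a drift parameter $\gamma$ passes a threshold $\gamma_-(R)$.

We treat every increasing $C^2$ utility $U$ with $U''<0$ and $U'(0+)=\infty$, the price being an exponential Brownian motion with $0<\gamma<1$. We give an explicit necessary and sufficient condition for the value to be finite and unimproved by gambling. It shows that $\gamma_-(R)$ is the sharp bound over all such utilities whose risk tolerance has slope at most $1/R$.

The value with gambling is finite exactly when $(U')^{1/\gamma}$ is integrable at infinity. In that case one first-order differential equation gives the value and an optimal strategy on an explicit region, which is the whole state space if $U$ is $C^3$ with convex risk tolerance.

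## 1. Introduction

The purpose of this article is to decide, from the utility function alone, whether a risk-averse agent who holds an option to sell an asset can gain from fair gambles.

The question comes from Henderson and Hobson [5]. For constant relative risk aversion $R$ they found a number $\gamma_-(R)$ such that gambles are worthless for $\gamma\le\gamma_-(R)$ and valuable for $\gamma_-(R)<\gamma<R\wedge1$. Here $\gamma$ is twice the drift of the asset divided by its squared volatility. Their solution uses scaling to reduce the problem to the choice of two constants. The economic implications are developed in [6], and a version with a correlated traded asset is studied in [3].

The most general result we know is due to Fabre, Royer and Touzi [4]. For general utilities and a class of scalar diffusions, they identify the value as the smallest majorant of the reward that is separately concave in wealth and in the natural scale of the price. This majorant is the limit of an infinite sequence of concave envelopes. They compute it for power utility, but in general their test for the usefulness of gambling requires these envelopes to be found.

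We keep the price process of [5], with $0<\gamma<1$, and allow any increasing $C^2$ utility with $U''<0$ and $U'(0+)=\infty$. Three results follow.

First, the question is settled by one scalar equation and one inequality in $U$, $U'$ and $U''$ (Theorem 2). Second, power utility is extremal for this test, so the threshold of [5] governs a nonparametric class of preferences (Theorem 4). Third, there is an exact integral test for finiteness of the value, and a reflected first-order equation replaces the infinite iteration of [4] (Theorems 6 and 7). The last description covers every wealth $x>0$ and all prices up to a free boundary, together with the adjoining gambling and selling regions. For $C^3$ utilities with convex risk tolerance it covers all initial states.

Several ideas are borrowed. Detecting a demand for gambles through a failure of concavity in wealth goes back to [5, 6]. Verification by a mollified separately concave majorant is from [4], and the use of natural scale in optimal stopping is classical [2]. Our strategies are those of [5] with curves in place of rays. Like the construction of Azéma and Yor [1], they are driven by a running maximum.

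Section 2 states the problem and the results. Section 3 proves the criterion and Section 4 the comparison with power utility. Section 5 solves the problem with gambling, and Section 6 contains further remarks.

## 2. The sale problem with fair gambles

### 2.1. Problem definition

Fix $\sigma>0$ and $0<\gamma<1$, put $\kappa=1-\gamma$, and let
$$dY_t=Y_t\big(\sigma\,dW_t+\tfrac12\gamma\sigma^2dt\big),\qquad Y_0=y>0 .$$
Then $Y^\kappa$ is a positive martingale tending to zero. With $\overline Y_t=\max_{s\le t}Y_s$, we have $\mathbb P(\overline Y_\infty\ge c)=(y/c)^\kappa$ for $c\ge y$.

Throughout, the utility satisfies
$$U\in C^2(0,\infty),\qquad U'>0>U'',\qquad U'(0+)=\infty,$$
and is extended to $0$ and $\infty$ by its limits. We write $a=-U''/U'$ for absolute risk aversion and $T=1/a$ for risk tolerance.

Let $D=\{(x,y):y>0,\ x+y>0\}$. A strategy from $(x,y)\in D$ consists of a stopping time $\tau\le\infty$ and a càdlàg martingale $X$ such that
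$$\mathbb E X_0=x,\qquad [X,Y]\equiv0,\qquad X_t+Y_t\ge0\ \text{ for } t\le\tau .$$
As in [5], the agent may choose any filtered space on which $W$ is a Brownian motion. Set
$$V^g(x,y)=\sup_{\tau,X}\mathbb E\,U(X_\tau+Y_\tau),$$
and let $V^n$ be the same supremum with $X\equiv x$. On $\{\tau=\infty\}$ terminal wealth is $\liminf_t(X_t+Y_t)$. An expectation whose negative part is infinite counts as $-\infty$. We write $V^n<V^g$ if the two functions differ somewhere on $D$.

For $x>0$ define
$$\varphi(x,y)=\frac{U(x+y)-U(x)}{y^\kappa},\qquad A_0(x)=\sup_{y>0}\varphi(x,y).$$
Selling when $Y$ first reaches $c$, and the supermartingale inequality for $Y^\kappa$, give respectively the two bounds
$$U(x)+y^\kappa\varphi(x,c)\le V^n(x,y)\le U(x)+y^\kappa A_0(x),\qquad c\ge y. \tag{1}$$
Also, $V^n$ is finite on $D$ whenever $U(w)\le C(1+w^\kappa)$ for some constant $C$.

### 2.2. Main results

**Definition 1.** A pair $0<x<w$ is *critical* if
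$$\kappa\,\big(U(w)-U(x)\big)=(w-x)\,U'(w). \tag{2}$$
For such a pair let
$$m=\frac{U'(x)-U'(w)}{U(w)-U(x)},$$
which is a weighted mean of $a$ over $[x,w]$. *Condition* (C) holds if for every $w>0$ there is a critical pair $(x,w)$, and it satisfies
$$T(w)\,m^2-2m+\frac{\gamma}{w-x}\le0. \tag{3}$$

By strict concavity there is at most one critical $x$ for each $w$.

**Theorem 2.** *The function $V^n$ is finite and equal to $V^g$ on $D$ if and only if* (C) *holds.*

**Definition 3.** For $R>0$, let $\gamma_-(R)$ be the root in $(0,R\wedge1)$ of $g_R(\gamma)=1$, where
$$g_R(\gamma)=(1-\gamma)\int_0^1\Big(1-\frac{Rs}{2R-\gamma}\Big)^{-R}ds .$$

This is the constant of [5, Definition 1 and Section 6.1], where the root is recorded to be unique. Indeed, for $R\ne1$ integration shows that $g_R(\gamma)-1$ is a positive multiple of
$$\frac{(R-\gamma)^R(R+1-\gamma)-(2R-\gamma)^R(1-\gamma)}{1-R}.$$
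We have $g_R(0)>1$, and $g_R<1$ near $R\wedge1$. So $g_R-1$ changes from positive to negative at the root, and $\gamma_-$ is continuous in $R$.

**Theorem 4.** *Let $R>0$ and $f=(U')^{-1/R}$.*

(i) *If $f$ is convex and $\gamma\le\gamma_-(R)$, then $V^n\equiv V^g<\infty$.*

(ii) *If $f$ is concave on some interval $(0,w_0)$ or $(w_0,\infty)$, if $\gamma>\gamma_-(R)$, and if $V^n$ is finite, then $V^n<V^g$.*

Power utility is the case of linear $f$, for which this is the dichotomy of [5, Theorems 2 and 14, Corollary 15]. For $U\in C^3$ we have $f''=f(1-RT')/(RT)^2$, so $f$ is convex exactly when $T'\le1/R$.

**Corollary 5.** *Suppose $U\in C^3$, $T'\le1/R$ everywhere, and $T'(w)\to1/R$ either as $w\downarrow0$ or as $w\uparrow\infty$. Then $V^n\equiv V^g<\infty$ if and only if $\gamma\le\gamma_-(R)$.*

For example, consider the representative agent of a group of power-utility agents, for whom $(U')^{-1}(p)=\sum_jc_jp^{-1/R_j}$ with $c_j>0$. Then $T'$ is a weighted mean of the $1/R_j$ and tends to their maximum as $w\to\infty$. The threshold is therefore exactly $\gamma_-(\min_jR_j)$.

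We turn to the value with gambling. Let
$$J(x)=\Big(\int_x^\infty U'(u)^{1/\gamma}\,du\Big)^\gamma .$$

**Theorem 6.** *If $J(1)<\infty$, then $V^g$ is finite on $D$. Otherwise $V^g\equiv\infty$.*

When $J$ is finite, define for $x>0$ and $\alpha\ge A_0(x)$
$$Q(x,\alpha)=\sup_{0<v\le y}\frac{U(x+y-v)-U(x)+vU'(x)-\alpha y^\kappa}{v\,y^\kappa}, \tag{4}$$
the supremum being over both $v$ and $y$.

**Theorem 7.** *Suppose $J(1)<\infty$. There is a unique locally Lipschitz function $A\ge A_0$ on $(0,\infty)$ such that $A(\infty)=0$ and*
$$A'\le-Q(x,A)\ \text{ a.e.},\qquad A'=-Q(x,A)\ \text{ on } O:=\{A>A_0\}. \tag{5}$$
*For $x\in O$, let $(v(x),b(x))$ be the maximizer in* (4)*, at $\alpha=A(x)$, with the largest $y$. For $x\notin O$, let $v(x)=0$ and let $b(x)$ be the largest maximizer of $\varphi(x,\cdot)$. Then for every $x>0$:*

(a) *(Waiting.) $V^g(x,y)=U(x)+y^\kappa A(x)$ for $y\le b(x)$. At these points $V^g>V^n$ if and only if $x\in O$.*

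(b) *(Gambling.) $V^g(\cdot,b(x))$ is affine on $[x-v(x),x]$.*

(c) *(Selling.) $V^g(x',y)=U(x'+y)$ if $y\ge b(x)$ and $x'+y=x+b(x)-v(x)$.*

*At all these points the value is attained, by strategies constructed in Section 5. If $U\in C^3$ and $T$ is convex, every point of $D$ is covered by* (a)*,* (b) *or* (c) *for some $x$.*

### 2.3. A verification lemma

**Lemma 8.** *Let $\Phi:D\to\mathbb R$ be separately concave in $x$ and in $z=y^\kappa$, with $\Phi(x,y)\ge U(x+y)$. Then $V^g\le\Phi$.*

*Proof.* A finite separately concave function on an open set is continuous. Take a smooth probability density $\rho$ supported in $(1,2)$, and put
$$\Phi_\varepsilon(x,y)=\iint\Phi\big(x+\varepsilon s,(1+\varepsilon t)y\big)\rho(s)\rho(t)\,ds\,dt .$$
On $\{y>0,\ x+y>-\varepsilon\}$ this function is smooth, concave in $x$ and in $z$, and at least $U(x+y+\varepsilon)$.

For any strategy we have $[X,Y^\kappa]\equiv0$. Itô's formula therefore shows that $\Phi_\varepsilon(X_{t\wedge\tau},Y_{t\wedge\tau})$ is a local supermartingale, conditionally on $\mathcal F_0$. It is bounded below by $U(\varepsilon)$. By Fatou's lemma and Jensen's inequality,
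$$\mathbb E\,U(X_\tau+Y_\tau)\le\mathbb E\,\Phi_\varepsilon(X_0,y)\le\Phi_\varepsilon(x,y).$$
Let $\varepsilon\downarrow0$. □

## 3. When constant wealth is optimal

Put
$$G(x,w)=U'(w)-\kappa\,\frac{U(w)-U(x)}{w-x}.$$
Then $G_x>0$, the critical pairs are the zeros of $G$, and $\varphi_y(x,y)=y^{-\kappa}G(x,x+y)$.

Let $(x,w)$ be critical, and write $c=w-x$ and $a=a(w)$. By (2) and strict concavity,
$$U'(w)<\kappa U'(x),\qquad m=\frac{\kappa\,(U'(x)-U'(w))}{c\,U'(w)}>\frac\gamma c. \tag{6}$$
Differentiating and using (2), we find that $G_w=U'(w)(\gamma/c-a)$. In the same way, the Hessian of $(x',y)\mapsto U(x')+c^\kappa\varphi(x',y)$ at $(x,c)$ is
$$U'(w)\begin{pmatrix}-a&m-a\\ m-a&\gamma/c-a\end{pmatrix}. \tag{7}$$
Inequality (3) is equivalent to $(m-a)^2\le a(a-\gamma/c)$, that is, to negative semidefiniteness of (7). Since $m>\gamma/c$, it implies $a>\gamma/c$.

*Proof of sufficiency in Theorem 2.* Assume (C), and let $\chi(w)$ be the critical $x$ for $w$. Since $G_w<0<G_x$ at critical pairs, $\chi$ is $C^1$ with $\chi'>0$. Clearly $\chi(0+)=0$.

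The function $\chi$ is unbounded. Indeed, (3) gives $m\le2a(w)$. If $\chi\le\bar x$, then (6) yields
$$-2U''(w)\ge mU'(w)\ge\kappa\gamma\,U'(\bar x)/w\qquad\text{for all } w,$$
which is impossible because $U'>0$.

Thus $b_0(x)=\chi^{-1}(x)-x$ is $C^1$ on $(0,\infty)$. By the sign of $G$, it is the unique maximizer of $\varphi(x,\cdot)$. Consequently $A_0'(x)=\varphi_x(x,b_0(x))$ and $A_0\in C^2$. Define
$$\Phi(x,y)=\begin{cases}U(x)+y^\kappa A_0(x),&x>\chi(x+y),\\ U(x+y),&x\le\chi(x+y).\end{cases}$$
The first region is $\{x>0,\ y<b_0(x)\}$, so $U(x+y)\le\Phi\le V^n$ by (1).

On the interface the two formulas have equal values, and all their first derivatives in $x$ and $y$ equal $U'(x+y)$. To prove separate concavity it therefore suffices to check the signs of the pure second derivatives of each formula on its own region, interface included.

In the second region $\Phi_{xx}<0$, and $\Phi_{zz}$ has the sign of $\gamma/y-a(w)$, where $w=x+y$. This is negative because $y\ge w-\chi(w)$.

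In the first region $\Phi_{zz}=0$, and $\Phi_{xx}=U''(x)+zA_0''(x)$ is affine in $z$ and negative at $z=0$. We have $A_0''=\varphi_{xx}-\varphi_{xy}^2/\varphi_{yy}$ at $(x,b_0(x))$. So by (7), the value of $\Phi_{xx}$ at $y=c=b_0(x)$ is
$$U'(w)\Big[-a+\frac{(m-a)^2}{a-\gamma/c}\Big]\le0 .$$
Lemma 8 now gives $V^g\le\Phi\le V^n$. □

*Proof of necessity in Theorem 2.* Suppose $V^n\equiv V^g<\infty$. The agent may gamble at time zero, so $V^n(\cdot,y)$ is concave on $(-y,\infty)$.

*Maximizers exist.* By (1) and the bound $\varphi(x,y)\le U'(x)y^\gamma$, the function $A_0$ is finite. It is nonincreasing, and it is at least $\ell=\limsup_{y\to\infty}\varphi(x,y)$, which does not depend on $x$.

Suppose $A_0(x_1)=\ell$. Then (1) gives $V^n(x,y)=U(x)+\ell y^\kappa$ for all $x\ge x_1$ and $y>0$. The tangent at any $x>x_1$ then gives
$$U(x)\le V^n(x-y,y)\le U(x)+\ell y^\kappa-yU'(x),$$
which fails for large $y$. Hence $A_0>\ell$.

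For $x,x'$ in a compact set we have $|\varphi(x,y)-\varphi(x',y)|\le C|x-x'|y^{-\kappa}$. Together with $\varphi\le U'(x)y^\gamma$, this shows that maximizers of $\varphi(x,\cdot)$ exist and stay, locally in $x$, in a compact subset of $(0,\infty)$.

*Maximizers satisfy* (3). Let $c$ be a maximizer at $x$, so that $(x,x+c)$ is critical. Take $y<c$ and a supergradient $p$ of $V^n(\cdot,y)$ at $x$. By (1), the function
$$(x',c')\mapsto U(x')+y^\kappa\varphi(x',c')-px'$$
has a local maximum at $(x,c)$. Hence
$$p=U'(x)+y^\kappa\varphi_x(x,c), \tag{8}$$
and the Hessian is negative semidefinite. Letting $y\uparrow c$ gives (3).

*The maximizer is unique.* By (8), $\varphi_x(x,c)$ is the same for all maximizers $c$. By (2) it equals $\kappa A_0(x)/c-U'(x)c^{-\kappa}$. The derivative of this expression in $c$ is $\kappa c^{-2}(U'(x)c^\gamma-A_0(x))$. This is positive from the smallest maximizer onwards, since $\varphi(x,c)<U'(x)c^\gamma$. So there is only one maximizer $b_0(x)$, and $b_0$ is continuous.

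*Every $w$ occurs.* If $b_0(x)>2\delta$, then (8) with $y=\delta$ gives $p\ge(1-2^{-\kappa})U'(x)$. The supergradients of $V^n(\cdot,\delta)$ are bounded near $0$, whereas $U'(0+)=\infty$. Hence $b_0(0+)=0$. The continuous function $x+b_0(x)$ therefore takes every positive value, and (C) holds. □

## 4. Comparison with power utility

**Lemma 9.** *Let $U'(w)=w^{-R}$. If a critical pair exists, then $\gamma<R$. It satisfies* (3) *if and only if $\gamma\le\gamma_-(R)$.*

*Proof.* Write $c=w-x$ and $d=R-\gamma$. Combining (2) with the identity $w^{1-R}-x^{1-R}=(1-R)(U(w)-U(x))$ gives $m=d/x$. Hence $d>0$, and the left side of (3) equals
$$\frac{(Rx-dc)(\gamma x-dc)}{Rx^2c}.$$
The second factor is negative by (6). So (3) is equivalent to $x\ge x_1:=w(R-\gamma)/(2R-\gamma)$. Since $G_x>0$, this holds exactly when $G(x_1,w)\le0$. Finally, $G(x_1,w)=U'(w)(1-g_R(\gamma))$. □

*Proof of Theorem 4.* With $c=w-x$, write (3) as
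$$T(w)\le\theta(m):=\frac2m-\frac{\gamma}{cm^2}.$$
The function $\theta$ is decreasing on $m>\gamma/c$. By (6) we obtain a comparison rule. Suppose two utilities share the critical pair $(x,w)$, and one has the smaller $m$ and the smaller $T(w)$. Then it satisfies (3) whenever the other does. Note also that $T=f/(Rf')$.

(i) Since $f$ is convex and $f(0+)=0$, we have $U'(sw)\ge s^{-R}U'(w)$ for $0<s<1$. As $\gamma<R$, this gives $G(0+,w)<0$, while $G(w-,w)>0$. So every $w$ has a critical pair $(x,w)$.

The same is true for power utility. Rescaling and translating it, we obtain a utility $H$ on $[x,w]$ for which $h=(H')^{-1/R}$ is affine, $h(w)=f(w)$, and $(x,w)$ is critical. By (2),
$$\int_x^wh^{-R}=\int_x^wf^{-R}. \tag{9}$$
The convex function $f-h$ thus vanishes at $w$ and at some point of $(x,w)$. Hence $f(x)\ge h(x)$ and $f'(w)\ge h'(w)$. In other words $m_U\le m_H$ and $T_U(w)\le T_H(w)$. By Lemma 9, $H$ satisfies (3), and therefore so does $U$. Apply Theorem 2.

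(ii) Suppose (C) holds. Then $\chi$ is an increasing bijection of $(0,\infty)$, so some critical pair $(x,w)$ lies inside the interval of concavity.

Consider affine functions $h$ with $h(w)=f(w)$ and slope between $f'(w)$ and the slope of the chord of $f$ over $[x,w]$. They are all positive on $[x,w]$. The two extreme ones lie above and below $f$, so one of them satisfies (9). It defines a translated multiple $H$ of power utility for which $(x,w)$ is critical.

Now $f-h$ is concave, and the argument of (i) gives $m_H\le m_U$ and $T_H(w)\le T_U(w)$. So $H$ satisfies (3), contradicting Lemma 9. Thus (C) fails, and Theorem 2 completes the proof. □

*Proof of Corollary 5.* One direction is Theorem 4(i). If $\gamma>\gamma_-(R)$, choose $R'>R$ with $\gamma>\gamma_-(R')$. Then $T'>1/R'$ near $0$ or near $\infty$, and Theorem 4(ii) applies with $R'$ unless $V^n$ is infinite somewhere. □

## 5. The solution with gambling

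### 5.1. A family of strategies

Fix $0<x<x_+\le\infty$. Let $b:[x,x_+)\to[y,\infty)$ be nondecreasing. Let $v$ be measurable, with $0<v\le b$ and $1/v$ locally integrable on $[x,x_+)$. If $x_+<\infty$, fix also a finite $c\ge b(x_+-)$. Put
$$F(u)=\exp\Big(-\int_x^u\frac{ds}{v(s)}\Big).$$

Let $\Theta$ be independent of $W$, with $\mathbb P(\Theta>u)=F(u)$ on $[x,x_+)$ and $\Theta=\infty$ with the remaining probability. Define
$$M_u=u\wedge\Theta-v(\Theta)\mathbf 1_{\{\Theta\le u\}},\qquad \eta_t=x_+\wedge\inf\{u:b(u)>\overline Y_t\},\qquad X_t=M_{\eta_t}.$$
Let $\tau$ be the first time at which $\eta_t\ge\Theta$ or, if $x_+<\infty$, at which $Y_t=c$. Thus wealth rises as the price sets new maxima, at the risk of a single loss $v(\Theta)$, on which the asset is sold.

**Lemma 10.** *The pair $(\tau,X)$ is a strategy from $(x,y)$, with expected utility*
$$U(x)+y^\kappa\Big\{\int_x^{x_+}F\,\frac{U(u+b-v)-U(u)+vU'(u)}{v\,b^\kappa}\,du+F(x_+)\varphi(x_+,c)\Big\}. \tag{10}$$
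*Here $F,b,v$ are evaluated at $u$ in the integral, and the last term is absent if $x_+=\infty$.*

*Proof.* Since $\Theta$ has hazard rate $1/v$, the process $M$ is a martingale in $u$, started at $x$. If $\eta_t=\infty$, then $b$ and $v$ are bounded, so $\Theta$ has an exponential tail and $M$ is uniformly integrable. In every case, conditionally on $W$, the process $X$ is a deterministic time change of $M$ with mean $x$.

Also $X_t\ge-\overline Y_t$, so $X_t$ is integrable. Hence $X$ is a martingale in the filtration generated by $W$, $X$ and $\Theta\mathbf 1_{\{\Theta\le\eta_t\}}$. In this filtration $W$ is a Brownian motion and $\tau$ is a stopping time. As $X$ has finite variation, $[X,Y]\equiv0$.

On $\{\Theta<\infty\}$, the time $\tau$ is almost surely the hitting time of $b(\Theta)$, because $b$ has only countably many jumps. Total wealth on sale is then $\Theta+b(\Theta)-v(\Theta)>0$. Before the sale $X=\eta>0$, and if there is no sale, terminal wealth is $\eta_\infty$. The realized utility is therefore
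$$\begin{aligned}U(x)&+\int_x^{\Theta\wedge x_+}U'(u)\mathbf 1_{\{b(u)\le\overline Y_\infty\}}du\\&+\big[U(\Theta+b(\Theta)-v(\Theta))-U(\Theta)\big]\mathbf 1_{\{\Theta<\infty,\ b(\Theta)\le\overline Y_\infty\}}\\&+\big[U(x_++c)-U(x_+)\big]\mathbf 1_{\{\Theta=\infty,\ c\le\overline Y_\infty\}},\end{aligned}$$
without the last line if $x_+=\infty$. All terms after the first are nonnegative. Taking expectations gives (10). □

*Proof of Theorem 6 when $J=\infty$.* For $x>0$ and a large finite $x_+$, put $I=\int_x^{x_+}(U')^{1/\gamma}$ and take $b=v=I\,(U')^{-1/\gamma}$. Then $b\ge y$ and $F\ge1/e$. So (10) is at least $U(x)+y^\kappa I^\gamma/e$, which tends to infinity with $x_+$. If $x\le0$, a gamble at time zero reaches positive wealth with positive probability, and the agent sells at once otherwise. □

### 5.2. The free boundaries

From now on $J<\infty$. Hölder's inequality gives $A_0\le J$. It follows that $\varphi(x,y)\to0$ as $y\to\infty$, so maximizers of $\varphi(x,\cdot)$ exist and are locally confined to compact sets, as in Section 3. In particular $A_0$ is locally Lipschitz.

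By concavity of $U$, the quotient in (4) is at most
$$\frac{U'(x)-U'(x+y)}{y^\kappa}-\frac{\alpha-A_0(x)}{v}. \tag{11}$$
The first term is bounded and tends to zero as $y\to0$ or $y\to\infty$, locally uniformly in $x$. Taking $v=y$ large in (4) shows that $Q$ is locally bounded away from zero.

Hence $Q$ is positive, locally bounded, lower semicontinuous and nonincreasing in $\alpha$. On $\{\alpha>A_0(x)\}$ the supremum can locally be restricted to a fixed compact set. There it is attained, and $Q$ is locally Lipschitz.

**Lemma 11.** *There is exactly one function $A$ as in Theorem 7, and $A\le2J$.*

*Proof.* Young's inequality gives $U'(x)y^\gamma\le\kappa J(x)-yJ'(x)$. Hence, for $v\le y$,
$$vU'(x)\le y^\kappa J(x)-2vy^\kappa J'(x).$$
Also $U(x+y-v)-U(x)\le y^\kappa J(x)$. Together these give
$$Q(x,2J)\le-2J'. \tag{12}$$

Let $A_n$ solve $A_n'=-Q(x,A_n)$ backwards from $x=n$, with reflection at the lower barrier $A_0+1/n$:
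$$A_n(x)=\max_{x\le u\le n}\Big\{A_0(u)+\frac1n+\int_x^uQ(s,A_n(s))\,ds\Big\}.$$
On and above this barrier $Q$ is locally Lipschitz, and it is bounded locally in $x$. So Picard iteration gives a solution on $(0,n]$.

Wherever $A_n-2J-1/n$ is positive, $A_n$ is off the barrier. There the difference is nondecreasing, by (12) and the monotonicity of $Q$. Since it is nonpositive at $n$, we get $A_n\le2J+1/n$.

The $A_n$ are locally uniformly Lipschitz, so a subsequence converges locally uniformly to some $A$ with $A_0\le A\le2J$. Fatou's lemma, applied to $A_n(x_1)-A_n(x_2)\ge\int_{x_1}^{x_2}Q(s,A_n)\,ds$, gives the inequality in (5). Continuity of $Q$ off the barrier gives the equality on $O$.

Finally, the difference of two solutions is nondecreasing wherever it is positive, and it vanishes at infinity. This proves uniqueness. □

Let $E\supset O$ be the set, of full measure, on which $A'$ exists and is at most $-Q(x,A)$. For $x\in E$ put
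$$B_x(x',y)=U(x)+y^\kappa A(x)+(x'-x)\big(U'(x)+y^\kappa A'(x)\big).$$
This is affine in $x'$ and affine in $y^\kappa$. We claim that
$$B_x(x',y)\ge U(x'+y)\qquad\text{for }(x',y)\in D,\ x'\le x. \tag{13}$$
For $x-y\le x'\le x$ this follows from (4) and $A\ge A_0$. For $x'\le x-y$, the difference of the two sides has strictly negative derivative in $x'$, which proves the rest.

For $x\in O$, a maximizer $(v,y)$ in (4) gives equality in (13) at $x'=x-v$. The strictly negative derivative just noted forces $v<y$. The first-order conditions are
$$U'(x+y-v)=U'(x)+y^\kappa A'(x)=\kappa y^{-\gamma}\big(A(x)-vA'(x)\big). \tag{14}$$
So $y$ determines $v$. By compactness of the maximizers, $b$ is upper semicontinuous on $O$. Hence $v$ is measurable there, and by (11) it is locally bounded away from zero.

The next lemma is what allows these boundaries to be used in Lemma 10.

**Lemma 12.** *The function $b$ is nondecreasing on each component of $O$. If a component has a finite right endpoint $x_+$, then $b(x_+-)\le b(x_+)$.*

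*Proof.* On $O$ the derivative $A'$ is locally Lipschitz. Fix $x\in O$, and put $\xi=x-v(x)$ and $y=b(x)$. By (13), the map $u\mapsto B_u(\xi,y)$ has a local minimum at $u=x$. Wherever $A''(u)$ exists, its derivative is
$$(\xi-u)\big(U''(u)+y^\kappa A''(u)\big).$$
Taking $u=x$ shows that $A''=-U''/b^\kappa$ almost everywhere on $O$. For almost every $u$ near $x$, the displayed derivative therefore has the sign of $b(u)-b(x)$. Since $x$ is a local minimum, there are points $u>x$ arbitrarily close to $x$ with $b(u)\ge b(x)$.

Now let $x_1<x_2$ lie in one component. The set $\{u\in[x_1,x_2]:b(u)\ge b(x_1)\}$ is closed, and by what we have just shown its largest element is $x_2$. This proves monotonicity.

For the second assertion write $x=x_+$ and $c=b(x_+)$. By (11), $b$ is bounded near $x$. Along a sequence $u\uparrow x$ we may assume that $(v(u),b(u),-A'(u))\to(v_*,b_*,q)$, with $q>0$. If $v_*=0$, then $b_*$ maximizes $\varphi(x,\cdot)$, so $b_*\le c$.

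Suppose $v_*>0$, and put $p(y)=U'(x)-qy^\kappa$. The limit of (14) gives $b_*^\gamma p(b_*)>\kappa A_0(x)$. The limit of (13) holds with equality at $(x,c)$, so comparing derivatives in $x'$ gives
$$p(c)\le U'(x+c)=\kappa A_0(x)c^{-\gamma}.$$
Thus the concave function $y^\gamma p(y)$ is larger at $b_*$ than at $c$. Its derivative at $c$ is $c^{-\kappa}(p(c)-\kappa U'(x))$, which is negative by (6). Hence $b_*<c$. □

### 5.3. The value function

*Proof of Theorem 7*(a)–(c) *and of finiteness in Theorem 6.*

*Upper bound.* Define on $D$
$$\overline V(x',y)=\inf\{B_x(x',y):x\in E,\ x>x'\}.$$
This is finite and concave in $y^\kappa$, and by (13) it dominates $U(x'+y)$. For $x'>0$, letting $x\downarrow x'$ gives
$$\overline V(x',y)\le\psi(x'):=U(x')+y^\kappa A(x').$$

We show that $\overline V$ is concave in $x'$. Fix $y$ and suppress it. Take $x_1<x_2<x_3$, and let $L$ be the affine function agreeing with $\overline V$ at $x_1$ and $x_3$. We must show that $B_x(x_2)\ge L(x_2)$ for each $x\in E$ with $x>x_2$. Certainly $B_x(x_1)\ge L(x_1)$. If $x>x_3$, then also $B_x(x_3)\ge L(x_3)$, and we are done.

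Suppose $x\le x_3$. On $[x,x_3]$ the function $(\psi(u)-\overline V(x_1))/(u-x_1)$ has, almost everywhere, the derivative
$$\frac{\overline V(x_1)-B_u(x_1)}{(u-x_1)^2}\le0 .$$
Since $\psi(x_3)\ge L(x_3)$, it follows that $B_x(x)=\psi(x)\ge L(x)$. So $B_x\ge L$ on $[x_1,x]$, which contains $x_2$.

Lemma 8 now gives $V^g\le\overline V<\infty$. This completes the proof of Theorem 6 and gives the upper bound in (a).

*Lower bound.* Let $y\le b(x)$. If $x\notin O$, selling at $b(x)$ without gambling attains the upper bound, by (1).

If $x\in O$, let $x_+$ be the right endpoint of its component, and let $c=b(x_+)$ if $x_+$ is finite. By Lemma 12 we may apply Lemma 10. By (4) and (5), the integrand in (10) is
$$F\,(A/v-A')=-(FA)'.$$
Either $x_+=\infty$ and $A(x_+)=0$, or $A(x_+)=A_0(x_+)=\varphi(x_+,c)$. In both cases (10) equals $U(x)+y^\kappa A(x)$. This exceeds $V^n(x,y)$ by (1), and (a) is proved.

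*The other regions.* Write $b=b(x)$, $v=v(x)$ and $w=x+b-v$. If $x\in O$, then $V^g(\cdot,b)\le B_x(\cdot,b)$ on $[x-v,x]$. Equality is attained by a fair gamble between $x-v$, where the agent sells, and $x$, where she follows (a). This proves (b). It also shows that $V^g(w-b,b)=U(w)$, an identity which for $x\notin O$ is part of (a).

Now let $y\ge b$ and $\lambda=b/y$. If $(\tau,X)$ is a strategy from $(w-y,y)$, then $(\tau,\lambda X+(1-\lambda)w)$ is a strategy from $(w-b,b)$ for the price $\lambda Y$. By concavity,
$$U(w)\ge\lambda\,\mathbb E\,U(X_\tau+Y_\tau)+(1-\lambda)U(w).$$
So immediate sale is optimal, which is (c). □

### 5.4. Convex risk tolerance

*Proof of the last assertion of Theorem 7.* Let $U\in C^3$ with $T$ convex. Since $U'(0+)=\infty$, we have $T(0+)=0$. So $T'$ is nonnegative and nondecreasing.

*Smoothness of $A$.* By Section 5.2, $b$ is locally bounded away from $0$ and $\infty$. So near any $x$, for small $y$, the function $U+y^\kappa A=\overline V(\cdot,y)$ is concave.

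At $x\notin O$, the function $A$ is touched from below by $\varphi(\cdot,b(x))$. It is therefore differentiable there, with $A'(x)=\varphi_x(x,b(x))$. A differentiable concave function is $C^1$, so $A\in C^1(0,\infty)$ and $A'<0$. It follows that (13) holds for all $x$, and that $(v(x),b(x))$ always satisfies (14).

*Uniqueness of contact.* Call $(v,y)$, with $0\le v\le y$, a *contact* for $x$ if it satisfies (14) and gives equality in (13) at $x'=x-v$. We show that each $x$ has only one contact.

Put $q=-A'(x)$ and $p(y)=U'(x)-qy^\kappa$. Where $p>0$, define
$$w(y)=(U')^{-1}(p(y)),\qquad s(y)=\frac{\gamma p(y)}{\kappa qy^\kappa},\qquad e(y)=B_x(w(y)-y,y)-U(w(y)).$$
At a contact, the difference of the two sides of (13) has zero gradient and is nonnegative on a half-neighbourhood. Its Hessian is thus positive semidefinite, so $e'=0$ and $e''\ge0$.

At a contact we also have, by (14),
$$yp/\kappa=U(w)-U(x)+vU'(x)<yU'(x),$$
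which means that $s<1$.

We have $ys'=-(\kappa s+\gamma)$ and $w'=\gamma T(w)/(sy)$. Put $N=T(w)-s(2-s)y/\gamma$. Differentiation gives
$$(y^\gamma e')'=-\frac{\kappa q\gamma}{sy}\,N,\qquad N'-\frac{\gamma T'(w)}{sy}\,N=(2-s)T'(w)+2(1-s)^2-\frac{s^2}{\gamma}.$$
On the interval $\{0<s<1\}$ the last right-hand side is strictly increasing in $y$, since $s$ decreases and $w$ increases. After multiplication by a positive integrating factor, $N$ is therefore strictly decreasing and then strictly increasing, either phase possibly being absent.

At two distinct contacts we would have $N\le0$, and hence $N<0$ strictly between them. Then $y^\gamma e'$ would increase strictly from one contact to the other, although it vanishes at both. This proves uniqueness.

*Covering $D$.* Limits of contacts are contacts, so $v$ and $b$ are continuous. If $b(x)>2\delta$, then by (14) the slope of $\overline V(\cdot,\delta)$ at $x$ is at least $(1-2^{-\kappa})U'(x)$. As in Section 3, it follows that $b(0+)=0$.

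Fix $(x',y)\in D$. For each $x$, the wealth levels at price $y$ covered by (a)–(c) form an interval
$$I(x)=\begin{cases}\{x\},&y<b(x),\\ [x-v(x),\,x],&y=b(x),\\ \{x+b(x)-v(x)-y\},&y>b(x).\end{cases}$$
The sets $\{x:\max I(x)<x'\}$ and $\{x:\min I(x)>x'\}$ are open and disjoint. The first contains all small $x$, and the second contains all $x>x'+y$. They cannot cover the connected set $(0,\infty)$, so $x'\in I(x)$ for some $x$. □

## 6. Further remarks

### 6.1. A single threshold need not exist

For general utility, gambling can be valuable at one drift and worthless at a larger one. Fix $R$ and $0<\gamma_2<\gamma_-(R)$, so that (3) is strict for power utility at $\gamma_2$. Let $a(w)=R/w+\beta_\delta(w)$, where $\beta_\delta$ is continuous, takes values in $[0,6R]$, vanishes outside $(1-\delta,1)$, and has integral $3R\delta$.

As $\delta\to0$, we have $w^RU'(w)\to1$ uniformly, after normalization. So at $\gamma_2$ critical pairs exist, and $x/w$ and $wm$ converge uniformly in $w$ to their values for power utility. Since $T(w)\le w/R$, condition (C) holds at $\gamma_2$ for small $\delta$.

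On the other hand, $(1-\delta,1)$ is critical for some drift $\gamma_1$, and $\gamma_1\to0$ as $\delta\to0$. For this pair $mT(1)\to4$, so (3) fails. For small $\delta$ we thus have $\gamma_1<\gamma_2$, with gambling valuable at $\gamma_1$ and worthless at $\gamma_2$.

### 6.2. Gambles of infinite value

For power utility, Theorem 6 gives $V^g=\infty$ exactly when $\gamma\ge R$, in agreement with [5]. The integral test is finer than a comparison of exponents. If $U'(w)=(w\log w)^{-\gamma}$ for large $w$, then $V^n$ is finite and $V^g\equiv\infty$. If $U'(w)=(w\log^2w)^{-\gamma}$ for large $w$, both are finite.

### 6.3. What remains open

Theorems 2 and 6 need only the standing assumptions. Without convex risk tolerance, however, we do not claim that the regions of Theorem 7 fill $D$, and we give no formula at any points they miss. The proofs also use the form of the price process. An explicit criterion for the general diffusions of [4] is not given here.
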